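# The Statistical Price of the Adjoint: Minimax Rates for Learning Elliptic Solution Operators from Noisy Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many noisy experiments are needed to learn the solution operator of an unknown elliptic equation with bounded measurable coefficients, and how this number changes when the adjoint cannot be queried. In dimension $d\ge2$ and at any fixed positive noise level, operator-norm accuracy $\varepsilon$ costs $\varepsilon^{-(d+2)}$ queries when the adjoint is available. From forward queries alone, it costs $\varepsilon^{-(d+4)}$ for equations in conservation form and $\varepsilon^{-(d+2+\min\{d,4\})}$ in general. All three rates are tight up to logarithmic factors. The lower bounds hold for adaptive learners, while the upper bounds use non-adaptive inputs and convex programs of polynomial size. Our main estimators fit local approximate inverses at every scale, using an excitation inequality for random multiscale inputs. A convection–diffusion example shows what forward data fail to reveal.

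## I. Introduction

Operator learning builds a surrogate for a physical system from pairs of inputs and responses [1]. A basic test case is the solution operator $G$ of an unknown linear elliptic equation. When $G$ is self-adjoint and responses are exact, polylogarithmically many pairs determine it to accuracy $\varepsilon$ in operator norm [2], [3]. These methods use the fact that a query to $G$ is also a query to its adjoint $G^*$.

However, systems with transport are not self-adjoint, and an experiment usually cannot apply $G^*$. Boullé, Halikias, Otto and Townsend [4] asked whether the adjoint is needed, and proved an algebraic rate without it. Whether the gap between the two settings can be closed is listed as open in [5]. That question is phrased for exact responses, but the adjoint is typically missing when the data come from experiments, which are noisy. To our knowledge, the optimal rate under noise was unknown even for self-adjoint equations with rough coefficients.

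This paper finds the optimal rates in both settings. If each response is observed in white noise of fixed level $\sigma>0$, the minimax number of queries is $\sigma^2\varepsilon^{-\gamma}$ up to logarithmic factors, with the following exponents.

| Queries | Equations | $\gamma$ | $d=2$ | $d=3$ |
|---|---|---|---|---|
| forward and adjoint | all, or only self-adjoint | $d+2$ | 4 | 5 |
| forward | conservation form | $d+4$ | 6 | 7 |
| forward | all | $d+2+\min\{d,4\}$ | 6 | 8 |

With the adjoint, learning the whole operator is essentially as easy as estimating a single solution. Without it, every learner pays an additional polynomial factor. This factor is caused by the noise: at $\sigma=0$, our forward-only estimator needs $O(\log^{d+1}(1/\varepsilon))$ queries.

The main difficulty is to probe all locations at once even though $G$ is nonlocal. We do so by estimating the inverses of its coarse-grained versions, which are nearly local. Forward data give accurate *left* inverses, and adjoint data give accurate *right* inverses. A conservation law turns a left inverse into a right inverse at the cost of one power of the mesh size. All proofs are in the Appendix.

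### A. Related Work

Boullé, Halikias and Townsend [2] use the hierarchical low-rank structure of Green's functions, and name noisy data as a future direction. Schäfer and Owhadi [3] recover a sparse Cholesky factor from $O(\log^{d+1}(1/\varepsilon))$ solves. Approximation from one-sided queries is studied in [4], [5] and by Gallmeier and Otto [6].

Statistical rates are known for operators that are diagonal in a known basis [7], for Hilbert–Schmidt operators between Sobolev-type spaces [8], and for elliptic pseudo-differential operators [9]. Rates for recovering a smooth coefficient from one noisy solution appear in [10]. These results do not give the minimax rate for measurable coefficients or compare the two types of access.

Our localization lemma and multilevel splitting are nonsymmetric versions of results of Målqvist and Peterseim [11] and Owhadi [12]. Quasi-local effective models are fitted to coarse measurements in [13]. Fitting an inverse directly from random inputs appears in matrix probing [14] and, with no invertibility constraint on the estimate, in adaptive control [15]. The lower bounds use Assouad's method [16], applied to adaptive queries as in [17]. One construction uses the classical invariance of elliptic equations under changes of variables [18].

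### B. Preliminaries

Let $\Omega=(0,1)^d$ with $d\ge2$. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and the induced operator norm, and $\|\cdot\|_S$ for the $L^2(S)$ norm.

Let $\mathcal T_k$ be the partition of $\Omega$ into dyadic cubes of side $h_k=2^{-k}$. The functions $e_Q=|Q|^{-1/2}1_Q$, $Q\in\mathcal T_k$, form an orthonormal basis of a space $V_k$. Let $P_k$ be the orthogonal projection onto $V_k$, and set $P_{-1}=0$. Poincaré's inequality gives
$$\|u-P_ku\|\le Ch_k\|\nabla u\|,\qquad u\in H_0^1(\Omega),\quad k\ge-1.\tag{1}$$
For $k\ge0$ it also holds on each cube separately.

We fix a finest level $K$, always assumed larger than a constant, and put $h=h_K$. Positive constants $c,C,c_i,C_i$ depend only on $d$ and the parameter $\Lambda$ below. We write $x\lesssim y$ for $x\le CK^Cy$.

## II. Elliptic Solution Operators

### A. Forward and adjoint equations

We consider the equation
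$$-\nabla\cdot(A\nabla u+ub_0)+b_1\cdot\nabla u+qu=f,\qquad u\in H_0^1(\Omega),$$
whose bilinear form is
$$a(u,v)=\int_\Omega(A\nabla u+ub_0)\cdot\nabla v+(b_1\cdot\nabla u+qu)v.$$

**Assumption 1.** For a known $\Lambda>1$, the coefficients $A,b_0,b_1,q$ are measurable and bounded in norm by $\Lambda$. Moreover, $a(u,u)\ge\Lambda^{-1}\|\nabla u\|^2$ for all $u\in H_0^1(\Omega)$.

The solution operator $G:f\mapsto u$ then satisfies $\|\nabla Gf\|\le C\|f\|$. We distinguish three nested classes.

- $\mathcal G_{\rm all}$ contains all such operators. It is closed under taking adjoints.
- $\mathcal G_{\rm cons}$ contains those in conservation form, meaning $b_1=0$ and $q=0$.
- $\mathcal G_{\rm sym}$ contains those for which, in addition, $b_0=0$ and $A=A^T$.

### B. Coarse-grained inverses

Let $G_k=P_kG|_{V_k}$, and define
$$L_k=G_k^{-1},\qquad \Psi_k=GL_k,\qquad R_k=L_kP_kG,\qquad Z_k=R_k-R_{k-1}.$$
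Operators with index $-1$ are zero. The map $\Psi_k$ produces a solution with prescribed cube averages. The map $R_k$ replaces a source by one in $V_k$ whose solution has the same cube averages.

**Lemma 1.** For $G\in\mathcal G_{\rm all}$ and $k\ge0$:

(a) $\|(I-P_k)G\|+\|G(I-P_k)\|\le Ch_k$ and $\|(I-P_k)G(I-P_k)\|\le Ch_k^2$.

(b) $G_k$ is invertible, and each of $h_k^2\|L_k\|$, $\|\Psi_k\|$, $h_k\|\nabla\Psi_k\|$ and $\|R_k\|$ is at most $C_0$.

(c) $Z_k$ has range in $V_k$, $P_{k-1}GZ_k=0$ and $\|GZ_k\|\le Ch_k^2$. Also, $\sum_{j=0}^kZ_j=R_k$ is the identity on $V_k$.

### C. Localization

For $Q\in\mathcal T_k$, let $Q[r]$ be the union of the cubes of $\mathcal T_k$ whose indices differ from those of $Q$ by at most $r$ in every coordinate. A linear map $E:V_k\to L^2(\Omega)$ is *$r$-local* if each $Ee_Q$ is supported in $Q[r]$. Counting overlaps gives
$$\|E\|\le(2r+1)^{d/2}\max_Q\|Ee_Q\|.\tag{2}$$

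From now on, for a sufficiently large $C_1$, set
$$r=\lceil C_1K\rceil,\qquad s=(2r+1)^d,\qquad\theta=h^{d+4}.$$
The truncation of a map $B$ on $V_k$ is defined by $B^\circ e_Q=1_{Q[r]}Be_Q$. We call $Q$ *interior* if $Q[r]$ does not touch $\partial\Omega$.

**Lemma 2.** Let $k\le K$ and $B\in\{\Psi_k,\,P_K\Psi_k,\,h_k^2L_k\}$. Then $\|B-B^\circ\|\le\theta$. If $G\in\mathcal G_{\rm cons}$ and $B=h_k^2L_k$, then also $|\langle B^\circ e_Q,1\rangle|\le\theta$ for every interior $Q$.

## III. Learning from Noisy Queries

We now suppose that $G$ is unknown and can be accessed only through experiments.

**Assumption 2.** In round $t$ the learner chooses $f_t$ with $\|f_t\|\le1$, possibly at random and using earlier responses. A forward query returns $Gf_t+\sigma\xi_t$, and an adjoint query returns $G^*f_t+\sigma\xi_t$. The level $\sigma$ is known. The $\xi_t$ are independent white noises, so their coordinates in any orthonormal basis are independent standard Gaussians.

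Let $N_1(\mathcal G)$ be the least number of forward queries with which some learner achieves
$$\inf_{G\in\mathcal G}\ \mathbb P\{\|\hat G-G\|\le\varepsilon\}\ge3/4.$$
Define $N_2(\mathcal G)$ in the same way when both types of query are allowed.

### A. Idealized noise-free behavior

For each $j=0,\dots,K$, draw $m=\lceil Cs\rceil$ functions of the form $\sum_{Q\in\mathcal T_j}\pm1_Q$, with independent uniform signs. We call these *probes of level $j$*. Each has norm one. Let $\mathcal F_k\subset V_k$ be the set of probes of level at most $k$.

Every $f\in\mathcal F_k$ satisfies
$$(h_k^2L_k)\,P_kGf=h_k^2f,\qquad (P_K\Psi_k)\,P_kGf=P_KGf.\tag{3}$$
If responses were exact, these would be linear equations for the two nearly local maps in parentheses. The next lemma shows that the probes are persistently exciting: a local map that is small on their responses is small on all responses.

**Lemma 3.** With probability at least $1-h$, every $k\le K$ and every $r$-local $E:V_k\to V_K$ satisfy
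$$\|EG_k\|\le Cs\Big(K\max_{f\in\mathcal F_k}\|EG_kf\|_{L^\infty}+\theta\|E\|\Big).$$

This inequality loses only logarithmic factors, although $G_k$ has condition number of order $h_k^{-2}$. The sharp exponents depend on this.

### B. Local regression with noisy responses

Fix a target accuracy $\delta\in[h^4,1]$ and put
$$\tau=\frac{\delta h^{d/2}}{C_3Ks^{3/2}}.$$
Query each probe $\lceil1+CK\sigma^2/\tau^2\rceil$ times, and let $\bar y_f$ be the average response. For each $k\le K$, we estimate the two maps $B:V_k\to V_l$ in (3):

- for $B=h_k^2L_k$, take $l=k$ and targets $z_f=h_k^2f$;
- for $B=P_K\Psi_k$, take $l=K$ and targets $z_f=P_K\bar y_f$.

In each case, choose any $r$-local $\hat B:V_k\to V_l$ such that
$$\|\hat B\|\le C_0+1,\qquad|\langle\hat BP_k\bar y_f-z_f,e_Q\rangle|\le C_2\sqrt s\,\tau\quad(f\in\mathcal F_k,\ Q\in\mathcal T_l).\tag{4}$$
When learning $\mathcal G_{\rm cons}$, add to the first program the constraints $|\langle\hat Be_Q,1\rangle|\le\theta$ for interior $Q$. All constraints are convex. Denote the two solutions by $h_k^2\hat L_k$ and $\hat\Psi_k$.

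**Lemma 4.** This procedure uses $N\lesssim1+\sigma^2h^{-d}\delta^{-2}$ forward queries. With probability at least $1-2h$, all the programs are feasible and all their solutions satisfy
$$\|\hat L_kG_k-I\|\le\delta h_k^{-2},\qquad\|\hat L_k-L_k\|\le C_0\delta h_k^{-4},\qquad\|\hat\Psi_kG_k-P_KG|_{V_k}\|\le\delta.\tag{5}$$

Thus $\hat L_k$ is an approximate left inverse of $G_k$. As a right inverse, (5) only bounds its error by $C\delta h_k^{-4}$. Conservation improves this.

**Lemma 5.** Let $G\in\mathcal G_{\rm cons}$. On the event of Lemma 4,
$$\|G_k\hat L_k-I\|\le C_4s\,\delta h_k^{-3}\qquad(k\le K).$$

### C. Convergence analysis

We next combine the inverses from different levels. For an operator $X$ on $V_k$ and $j\le k$, write $X_j=P_jX|_{V_j}$. Given approximate left inverses $\hat L_j$ and approximate right inverses $\check L_j$, choose any $X$ such that
$$\|\hat L_jX_j-I\|\le\delta h_j^{-2},\qquad\|X_j\check L_j-I\|\le\delta'h_j^{-2}\qquad(0\le j\le k).\tag{6}$$

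**Lemma 6.** There is $c_0\in(0,1)$ with the following property. Suppose that $\delta\le c_0h_k^2$, that $X=G_k$ satisfies (6), and that $\hat L_j$ and $\check L_j$ are within $C_0\delta h_j^{-4}$ of $L_j$ for all $j\le k$. Then every solution of (6) satisfies
$$\|X-G_k\|\le C(k+1)(\delta+\delta').$$

With adjoint data we can take $\delta'=\delta$. For conservative equations, Lemma 5 allows $\delta'=C_4s\delta/h$. These choices give the first two bounds below.

**Theorem 1.** Let Assumptions 1–2 hold, let $0<\varepsilon\le c$ and $\sigma\ge0$, and put $\lambda=\log(1/\varepsilon)$. Then

(a) $N_2(\mathcal G_{\rm all})\le\lambda^C\big(1+\sigma^2\varepsilon^{-(d+2)}\big)$;

(b) $N_1(\mathcal G_{\rm cons})\le\lambda^C\big(1+\sigma^2\varepsilon^{-(d+4)}\big)$;

(c) $N_1(\mathcal G_{\rm all})\le\lambda^C\min\big\{1+\sigma^2\varepsilon^{-(d+6)},\ \varepsilon^{-d}+\sigma^2\varepsilon^{-(2d+2)}\big\}$.

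Each bound is attained with non-adaptive inputs taking the values $\pm1$.

*Remark 1.* Programs (4) and (6) are semidefinite feasibility problems of size polynomial in $1/\varepsilon$. Satisfying their inequalities up to a factor of two changes only constants in the proofs, so approximate solvers suffice.

### D. Lower bounds

Adaptivity and unlimited computation cannot improve these exponents.

**Theorem 2.** In the setting of Theorem 1,

(a) $N_2(\mathcal G_{\rm sym})\ge c\,\sigma^2\varepsilon^{-(d+2)}$;

(b) $N_1(\mathcal G_{\rm cons})\ge\lambda^{-C}\sigma^2\varepsilon^{-(d+4)}$;

(c) $N_1(\mathcal G_{\rm all})\ge\lambda^{-C}\sigma^2\varepsilon^{-(d+2+\min\{d,4\})}$.

The two theorems prove the table in the Introduction. Since at least one query is always needed, they also match up to logarithms when $\sigma$ varies with $\varepsilon$, with one exception. For part (c) with $d\in\{2,3\}$, we claim a match only when $\sigma\ge\varepsilon^{1+d/2}$. This includes every fixed $\sigma>0$ as $\varepsilon\to0$.

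## IV. Example

The family behind Theorem 2(c) is simple. Take $d=3$, place a smooth bump $\varphi_i$ of height one in each of about $h^{-3}$ cubes, and set
$$w_\omega=1+\kappa h\sum_i\omega_i\varphi_i,\qquad\omega_i\in\{0,1\},$$
where $\kappa$ is a small constant. Consider
$$-\nabla\cdot(w_\omega^{-1}\nabla u)+\nabla(w_\omega^{-1})\cdot\nabla u=f.\tag{7}$$
The diffusivity is scalar and uniformly Lipschitz, and the drift is small. The equation is equivalent to $-\Delta u=w_\omega f$. Writing $\Gamma$ for the inverse of the Dirichlet Laplacian $-\Delta$, we get
$$G_\omega f=\Gamma(w_\omega f),\qquad G_\omega^*f=w_\omega\Gamma f.$$

Accuracy $ch$ requires most of the bits $\omega_i$. An adjoint query displays them directly: each bit moves $G_\omega^*1$ by about $h^{5/2}$, so about $\sigma^2h^{-5}$ repetitions reveal most of them.

A forward response is smoothed by $\Gamma$ before it is observed. Whatever the input, the squared displacements caused by all the bits add up to $\lesssim h^5$. The $h^{-3}$ bits must share this budget, so about $\sigma^2h^{-8}$ forward queries are needed.

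## V. Conclusion

We have determined the minimax exponents for learning rough elliptic solution operators from noisy queries. The adjoint is worth a polynomial factor in every dimension $d\ge2$, and for $d\ge3$ a conservation law recovers part of this factor. The logarithmic factors remain open, as does the transition to the noise-free regime for general equations in dimensions two and three.

## Appendix

Appendix A contains two auxiliary lemmas used for the lower bounds. Appendices B–G prove Lemmas 1–6, and Appendices H and I prove the theorems.

### A. Auxiliary Lemmas

For $\omega\in\{0,1\}^n$, let $\omega^i$ denote $\omega$ with bit $i$ flipped. Let $d_H$ be the Hamming distance.

**Lemma 7.** Suppose that a family $(G_\omega)$ satisfies $\|G_\omega-G_{\omega'}\|>2\varepsilon$ whenever $d_H(\omega,\omega')\ge n/8$, and that
$$\sum_{i=1}^n\|(G_{\omega^i}-G_\omega)f\|^2\le\mathcal I\qquad\text{for all }\omega\text{ and all }\|f\|\le1.$$
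Then learning this family to accuracy $\varepsilon$ requires $N\ge n\sigma^2/(4\mathcal I)$ forward queries.

*Proof.* We may assume $\sigma>0$. Given a successful learner, choose $\hat\omega$ with $\|\hat G-G_{\hat\omega}\|\le\varepsilon$, or arbitrarily if there is none. Then $\mathbb E_\omega d_H(\hat\omega,\omega)\le n/8+n/4$.

Let $\mathbb P_\omega$ be the law of the transcript. The probabilities of misidentifying bit $i$ under $\omega$ and under $\omega^i$ sum to at least $1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^i})$. Hence this total variation distance, averaged over $(\omega,i)$, is at least $1/4$. By the inequalities of Pinsker and Jensen, the average Kullback–Leibler divergence is at least $1/8$.

On the other hand, the chain rule gives
$$\sum_i\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})=\frac1{2\sigma^2}\,\mathbb E_\omega\sum_{t=1}^N\sum_i\|(G_{\omega^i}-G_\omega)f_t\|^2\le\frac{N\mathcal I}{2\sigma^2}.$$
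Comparing the two bounds proves the lemma. ∎

**Lemma 8.** We have $\|\nabla^2\Gamma f\|=\|f\|$. For every $Q\in\mathcal T_K$,
$$\|1_Q\Gamma\|^2\le CKh^{\min\{d,4\}},\qquad\|1_Q\nabla\Gamma\|^2\le CKh^2.$$

*Proof.* Expand $f$ in the eigenfunctions $2^{d/2}\prod_i\sin(\pi\alpha_ix_i)$, whose eigenvalues are $\pi^2|\alpha|^2$. The first identity is Parseval's.

For the other bounds, split the expansion at $|\alpha|=1/h$. Bound the low frequencies pointwise by Cauchy–Schwarz, and the high frequencies in $L^2(\Omega)$. This gives
$$\|1_Q\Gamma\|^2\le Ch^d\sum_{|\alpha|\le1/h}|\alpha|^{-4}+Ch^4,\qquad\|1_Q\nabla\Gamma\|^2\le Ch^d\sum_{|\alpha|\le1/h}|\alpha|^{-2}+Ch^2.$$
Evaluating the sums for $d\ge2$ finishes the proof. ∎

### B. Proof of Lemma 1

(a) The first bound follows from (1), applied to $G$ and to $G^*$. For $u=G(I-P_k)f$, coercivity gives
$$\|\nabla u\|^2\le C\langle f,(I-P_k)u\rangle\le Ch_k\|f\|\,\|\nabla u\|.$$
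Another application of (1) gives the second bound.

(b) Let $J_k:V_k\to H_0^1(\Omega)$ replace each $1_Q$ by a rescaled copy of a fixed smooth bump, supported in $Q$ and of mean one. Then $P_kJ_k=I$ and $\|J_kg\|_{H^1(Q)}\le Ch_k^{-1}\|g\|_Q$. For $g\in V_k$, the identity $\|g\|_Q^2=a(Gg,J_k(1_Qg))$ yields
$$\|g\|_Q\le Ch_k^{-1}\|Gg\|_{H^1(Q)}.\tag{8}$$
Therefore $\langle g,G_kg\rangle\ge c\|\nabla Gg\|^2\ge ch_k^2\|g\|^2$. So $G_k$ is invertible and $\|L_k\|\le Ch_k^{-2}$.

Since $P_k\Psi_k=I$, we have
$$\|\nabla\Psi_kv\|^2\le C\langle L_kv,v\rangle\le Ch_k^{-2}\|v\|^2.$$
By (1), $\|\Psi_k\|\le C$. Finally, $R_k^*=G^*L_k^*$ is the map $\Psi_k$ associated with $G^*$, so $\|R_k\|\le C$.

(c) The statements about the range and the sum follow from the definitions. Since $P_kGR_k=P_kG$, we have $P_{k-1}GZ_k=0$. For $u=GZ_kf$, inequality (1) then gives
$$\|u\|^2\le Ch_k^2\|\nabla u\|^2\le Ch_k^2\langle Z_kf,u\rangle\le Ch_k^2\|f\|\,\|u\|.\qquad∎$$

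### C. Proof of Lemma 2

We use the cutoff argument of [11], [12]. Let $g=L_ke_Q$ and $\psi=Gg$. Then $\psi$ has mean zero on every cube of $\mathcal T_k$ other than $Q$. For an integer $\rho\ge0$, put
$$\chi_\rho=\min\{1,\operatorname{dist}_\infty(\cdot,Q[\rho])/h_k\},\qquad w=(I-J_kP_k)(\chi_\rho\psi).$$
Since $P_kw=0$ and $g\in V_k$, we have $a(\psi,w)=0$.

The function $w$ vanishes on $Q[\rho]$ and equals $\psi$ outside $Q[\rho+1]$. On the layer $S=Q[\rho+1]\setminus Q[\rho]$, we have $\|\psi\|_S\le Ch_k\|\nabla\psi\|_S$. Consequently,
$$\|w\|_{H^1(S)}+\|\psi\|_{H^1(S)}\le C\|\nabla\psi\|_S.$$

Write $t_\rho=\|\nabla\psi\|^2_{\Omega\setminus Q[\rho]}$. The integrand of $a(w-\psi,w)$ vanishes outside $S$, so
$$t_{\rho+1}\le\Lambda a(w,w)=\Lambda a(w-\psi,w)\le C(t_\rho-t_{\rho+1}).$$
Thus $t_\rho$ decays geometrically from $t_0\le Ch_k^{-2}$. With $O=\Omega\setminus Q[r]$, inequalities (1) and (8) give
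$$\|\psi\|_O+h_k\|\nabla\psi\|_O+h_k^2\|g\|_O\le Ce^{-cr}.\tag{9}$$
Summing squares over the columns gives $\|B-B^\circ\|\le Ch^{-d/2}e^{-cr}$, which is at most $\theta$ for large $C_1$. For $B=P_K\Psi_k$, we also use that $P_K$ commutes with multiplication by $1_{Q[r]}$.

Now let $G$ be conservative and $Q$ interior. Then $1-\chi_r\in H_0^1(\Omega)$, and
$$\langle g,1-\chi_r\rangle=-\int_O(A\nabla\psi+\psi b_0)\cdot\nabla\chi_r.$$
The left side differs from $\int_{Q[r]}g$ by at most $\|g\|_O$. By (9), $h_k^2\,|\int_{Q[r]}g|\le Ce^{-cr}\le\theta$. ∎

### D. Proof of Lemma 3

We use the following consequence of [19, Theorem 4.6.1]. Let $W$ be a fixed subspace of a Euclidean space, with $\dim W\le s$. Let $\eta_1,\dots,\eta_m$ be independent uniform sign vectors, with $m\ge C(s+t)$. Then, with probability at least $1-2e^{-t}$,
$$|v|\le2\max_i|v\cdot\eta_i|\qquad\text{for all }v\in W.$$

For each $j\le k\le K$ and $Q\in\mathcal T_k$, apply this to the probes of level $j$ and the span of the vectors
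$$\big(\langle e_{Q'},G1_{Q''}\rangle\big)_{Q''\in\mathcal T_j},\qquad Q'\in\mathcal T_k,\quad Q'\subset Q[r].$$
There are at most $(K+1)^2h^{-d}$ such spaces, and none depends on $E$. The conclusion therefore holds for all of them with probability at least $1-h$. We work on this event.

Let $T=EG_k$ and $M=\max_{f\in\mathcal F_k}\|Tf\|_{L^\infty}$. For $x\in Q$, locality of $E$ puts the vector $((T1_{Q''})(x))_{Q''\in\mathcal T_j}$ in the span above. Its norm is thus at most $2M$. Cauchy–Schwarz gives
$$\|Tg\|_{L^\infty}\le2Mh_j^{-d/2}\|g\|\qquad(g\in V_j,\ j\le k).\tag{10}$$

We apply (10) to sources whose responses are localized. Define $Y_j=L_j-L_{j-1}P_{j-1}$ on $V_j$. Then $\|Y_j\|\le Ch_j^{-2}$ and
$$TY_j=EP_k(\Psi_j-\Psi_{j-1}P_{j-1}).$$
Let $U_j$ be the same expression with $\Psi_j$ and $\Psi_{j-1}$ replaced by their truncations. It is $(3r+1)$-local on $V_j$. By Lemma 2, $\|TY_j-U_j\|\le2\theta\|E\|$.

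For $Q\in\mathcal T_j$, the set $Q[3r+1]$ has volume at most $Csh_j^d$. Hence (10) gives
$$\|U_je_Q\|\le\|TY_je_Q\|_{Q[3r+1]}+2\theta\|E\|\le C\sqrt s\,Mh_j^{-2}+2\theta\|E\|.$$
By (2), it follows that
$$\|TY_j\|\le Cs\big(Mh_j^{-2}+\theta\|E\|\big).$$

Lemma 1(c) implies $Z_j=Y_jP_jGZ_j$ and $\|GZ_j\|\le Ch_j^2$. Therefore
$$\|T\|\le\sum_{j=0}^k\|TZ_j\|\le C\sum_{j=0}^kh_j^2\|TY_j\|\le Cs\big(KM+\theta\|E\|\big).\qquad∎$$

### E. Proof of Lemma 4

There are $(K+1)m=O(K^{d+1})$ probes, which gives the query count. By a Gaussian union bound, with probability at least $1-h$,
$$|\langle\bar y_f-Gf,e_Q\rangle|\le\tau$$
for all probes and all cubes of level at most $K$. We work on the intersection of this event with that of Lemma 3. Note that $\theta\le\tau$ for large $K$.

In the bases $(e_Q)$, each row of an $r$-local map $B':V_k\to V_l$ has at most $s$ nonzero entries and Euclidean norm at most $\|B'\|$. Thus
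$$|\langle B'P_k(\bar y_f-Gf),e_Q\rangle|\le\sqrt s\,\|B'\|\,\tau\qquad(Q\in\mathcal T_l).\tag{11}$$
Together with (3) and Lemma 2, this shows that $B^\circ$ is feasible when $C_2$ is large. This includes the additional constraints in the conservative case.

Let $\hat B$ be any solution and put $E=\hat B-B^\circ$. Then $E$ is $r$-local and $\|E\|\le C$. Subtracting the constraints for $\hat B$ and $B^\circ$, and using (11), shows that each coordinate of $EG_kf$ is at most $C\sqrt s\,\tau$ in absolute value. Hence
$$\|EG_kf\|_{L^\infty}\le C\sqrt s\,\tau h^{-d/2}\qquad(f\in\mathcal F_k).$$
Lemmas 2 and 3 now give
$$\|(\hat B-B)G_k\|\le CKs^{3/2}\tau h^{-d/2}\le\delta$$
when $C_3$ is large. This proves the first and third bounds in (5). The second follows from $\hat L_k-L_k=(\hat L_kG_k-I)L_k$. ∎

### F. Proof of Lemma 5

Let $B=h_k^2L_k$ and $E=\hat B-B^\circ$. By (5) and Lemma 2, $\|E\|\le C\delta h_k^{-2}$. For interior $Q$, we also have $|\langle Ee_Q,1\rangle|\le2\theta$.

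For $v\in H_0^1(\Omega)$, we claim that
$$|\langle Ee_Q,v\rangle|\le Crh_k\|E\|\,\|\nabla v\|_{Q[r]}+2\theta h^{-d/2}\|v\|_{Q[r]}.$$
If $Q$ is interior, subtract the mean of $v$ on $Q[r]$ and apply Poincaré's inequality. Otherwise $v$ vanishes on a face of the box $Q[r]$, so $\|v\|_{Q[r]}\le Crh_k\|\nabla v\|_{Q[r]}$. This proves the claim.

Take $v=G^*\phi$, square, and sum over $Q$. Since $r\le\sqrt s$ and $\theta h^{-d/2}\le\delta$, we obtain $\|GE\|\le Cs\delta/h_k$. The lemma follows from
$$G_k\hat L_k-I=h_k^{-2}G_k(E+B^\circ-B).\qquad∎$$

### G. Proof of Lemma 6

Put $D=X-G_k$, and let $R_j'$ and $Z_j'$ be the maps of Lemma 1 associated with $G^*$. For $f,\phi\in V_k$, telescoping $\langle R_j'\phi,DR_jf\rangle$ gives
$$\begin{aligned}\langle\phi,Df\rangle&=\sum_{j=0}^k\Big(\langle Z_j'\phi,DR_jf\rangle+\langle R_{j-1}'\phi,DZ_jf\rangle\Big)\\&=\sum_{j=0}^k\Big(\langle G_j^*Z_j'\phi,\,L_jD_jR_jf\rangle+\langle R_{j-1}'\phi,\,D_jL_jG_jZ_jf\rangle\Big).\end{aligned}$$
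By Lemma 1,
$$\|D\|\le C\sum_{j=0}^kh_j^2\big(\|L_jD_j\|+\|D_jL_j\|\big).\tag{12}$$

Both $X$ and $G_k$ satisfy (6), so $\|\hat L_jD_j\|\le2\delta h_j^{-2}$ and $\|D_j\check L_j\|\le2\delta'h_j^{-2}$. Replacing either estimate by $L_j$ adds at most $C_0\delta h_j^{-4}\|D\|$. Inserting these bounds into (12) and summing a geometric series gives
$$\|D\|\le C(k+1)(\delta+\delta')+C\delta h_k^{-2}\|D\|.$$
For small $c_0$, the last term is at most $\|D\|/2$. ∎

### H. Proof of Theorem 1

In each case we construct an estimate with error $\lesssim h$. Choosing $h$ to be $\varepsilon$ divided by a suitable power of $\lambda$, rounded down to a power of two, then gives the theorem. If a program is infeasible, the learner outputs zero.

(a) Apply Lemma 4 with $\delta=h$ to both $G$ and $G^*$, and mark the adjoint estimates with primes. This uses $\lesssim1+\sigma^2h^{-d-2}$ queries and succeeds with probability at least $1-4h$.

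Let $k$ be the largest level with $h\le c_0h_k^2$, so that $k\le K$ and $h_k^2\le Ch$. Solve (6) with $\check L_j=(\hat L_j')^*$ and $\delta'=h$. Lemma 6 gives $\|X-G_k\|\lesssim h$. Define
$$F=\hat\Psi_kXP_k,\qquad F'=\hat\Psi_k'X^*P_k,\qquad\hat G=F+(F')^*(I-P_k).$$
By (5) and Lemma 1(a), both $\|F-GP_k\|$ and $\|F'-G^*P_k\|$ are $\lesssim h$. The remaining error is
$$G-GP_k-P_kG(I-P_k)=(I-P_k)G(I-P_k),$$
whose norm is at most $Ch_k^2\le Ch$.

(b) Apply Lemma 4 with $\delta=c_0h^2$, using $\lesssim1+\sigma^2h^{-d-4}$ queries. Solve (6) with $k=K$, $\check L_j=\hat L_j$ and $\delta'=C_4s\delta/h$. Lemmas 4 and 5 verify the hypotheses of Lemma 6. With Lemma 1(a), this shows that $\hat G=XP_K$ has error $\lesssim h$.

(c) For the first bound, apply Lemma 4 with $\delta=h^3$, using $\lesssim1+\sigma^2h^{-d-6}$ queries. Then $\hat L_KG_K=I+T$ with $\|T\|\le h$. Thus $\hat L_K$ is invertible, and $\hat L_K^{-1}=G_K(I+T)^{-1}$ is within $Ch$ of $G_K$. Take $\hat G=\hat L_K^{-1}P_K$.

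For the second bound, we query a full basis, as in [4]. Query each of the $h^{-d}$ Walsh functions in $V_K$ exactly $n_0=\lceil1+\sigma^2h^{-d-2}\rceil$ times, and project the averages onto $V_K$. The result is $G_K$ plus a square matrix with independent $\mathcal N(0,\sigma^2/n_0)$ entries. With probability at least $3/4$, this matrix has norm at most $C\sigma n_0^{-1/2}h^{-d/2}\le Ch$ [19, Theorem 4.4.5]. Lemma 1(a) completes the proof. ∎

### I. Proof of Theorem 2

The three constructions share some notation. The function $u_0=\Gamma1$ is smooth and positive inside $\Omega$. Choose an interior point $x_0$ at which $p=\nabla u_0(x_0)$ has $p_1\ne0$. Fix a nonzero $\varphi\in C_c^\infty(\Omega)$ with $|\nabla\varphi|\le1$, and put
$$\beta=(\partial_2\varphi,-\partial_1\varphi,0,\dots,0),\qquad\zeta=\partial_1(p\cdot\beta).$$
Then $\nabla\cdot\beta=0$. A nonzero compactly supported function cannot be constant along a fixed direction, so $p\cdot\beta$ and $\zeta$ are nonzero.

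Let $\Phi$ be the flow of $\beta$ for a small fixed time. It preserves volume and is the identity near $\partial\Omega$. We choose the time so that $p\cdot(\Phi(x)-x)\not\equiv0$ and the eigenvalues of $D\Phi^TD\Phi$ lie in $[\Lambda^{-1},\Lambda]$.

Next choose a dyadic cube $U$ near $x_0$, with closure inside $\Omega$, on which $|\nabla u_0-p|\le c_1$. Here $c_1$ is sufficiently small in terms of the objects already fixed. Let $Q_1,\dots,Q_n$ be the cubes of $\mathcal T_K$ in $U$, so that $n=|U|h^{-d}$. If $Q_i=x_i+h\Omega$, write $\varphi_i(x)=\varphi((x-x_i)/h)$, and define $\beta_i$ and $\zeta_i$ likewise.

We verify the hypotheses of Lemma 7 for three families. In each separation bound, $d_H(\omega,\omega')\ge n/8$.

*Part (a).* Let $\Phi_\omega$ be the rescaled copy of $\Phi$ on each $Q_i$ with $\omega_i=1$, and the identity elsewhere. The map $S_\omega u=u\circ\Phi_\omega$ is unitary. By a change of variables,
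$$G_\omega=S_\omega\Gamma S_\omega^*$$
is the solution operator with coefficient $A=(D\Phi_\omega^TD\Phi_\omega)^{-1}$. It belongs to $\mathcal G_{\rm sym}$, so adjoint and forward queries coincide.

The map $W_i=S_{\omega^i}-S_\omega$ acts only on $Q_i$, annihilates constants there, and has norm at most two. Thus $\|W_iu\|\le Ch\|\nabla u\|_{Q_i}$. By duality, $\|\Gamma W_i^*f\|\le Ch\|f\|_{Q_i}$. Since
$$(G_{\omega^i}-G_\omega)f=W_i\Gamma S_\omega^*f+S_{\omega^i}\Gamma W_i^*f,$$
we may take $\mathcal I=Ch^2$.

For separation, note that $G_\omega1=u_0\circ\Phi_\omega$. On a cube with $\omega_i=1$,
$$u_0(\Phi_\omega(x))-u_0(x)=p\cdot(\Phi_\omega(x)-x)+O(c_1h).$$
For small $c_1$, this function has squared norm at least $ch^{d+2}$ on $Q_i$. Hence $\|G_\omega-G_{\omega'}\|\ge ch$. Taking $h$ to be a large enough multiple of $\varepsilon$ in Lemma 7 proves (a).

*Part (b).* Put $\beta_\omega=\sum_i\omega_i\beta_i$ and $\kappa=c_2/K$, with $c_2$ small. Let $G_\omega\in\mathcal G_{\rm cons}$ have the bilinear form
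$$a_\omega(u,v)=\int\nabla u\cdot\nabla v+\kappa\,(\partial_1u)\,\beta_\omega\cdot\nabla v.$$
Since $\beta_\omega$ is divergence-free, the equation is $-\Delta u-\kappa\beta_\omega\cdot\nabla\partial_1u=f$. Lemma 8 and a Neumann series give $\|\nabla^2G_\omega f\|\le2\|f\|$.

We also need a local bound on adjoint solutions. The function $v=G_\omega^*\phi$ satisfies
$$v=\Gamma\phi+\kappa\,\Gamma\partial_1(\beta_\omega\cdot\nabla v).\tag{13}$$
The operator $\nabla\Gamma\partial_1$ has norm at most one. On $U\times U$, its off-diagonal kernel is bounded by $C|x-y|^{-d}$, because the Green's function there is the Newtonian kernel plus a smooth function. Therefore
$$\sum_j\|1_{Q_i}\nabla\Gamma\partial_11_{Q_j}\|\le C\sum_j(1+|x_i-x_j|/h)^{-d}\le CK.$$
For small $c_2$, equation (13) and Lemma 8 imply
$$\max_i\|\nabla v\|_{Q_i}\le2\max_i\|\nabla\Gamma\phi\|_{Q_i}\le C\sqrt K\,h\|\phi\|.\tag{14}$$

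The resolvent identity gives
$$(G_{\omega^i}-G_\omega)f=\pm\kappa\,G_{\omega^i}g_i,\qquad g_i=\beta_i\cdot\nabla\partial_1G_\omega f.$$
Each $g_i$ is supported in $Q_i$ and has mean zero, and $\sum_i\|g_i\|^2\le4\|f\|^2$. Duality, Poincaré's inequality and (14) give $\|G_{\omega^i}g_i\|\le C\sqrt K\,h^2\|g_i\|$. Since $\kappa^2K\le1$, we may take $\mathcal I=Ch^4$.

For separation, let $v_\omega=G_\omega^*1$. By (13), $\|\nabla(v_\omega-u_0)\|\le C\kappa$. Testing the equations for $v_\omega$ and $v_{\omega'}$ against $\eta=\sum_i(\omega_i-\omega_i')\zeta_i$ gives
$$\langle v_\omega-v_{\omega'},-\Delta\eta\rangle=-\kappa\int\big(\beta_\omega\cdot\nabla v_\omega-\beta_{\omega'}\cdot\nabla v_{\omega'}\big)\,\partial_1\eta.$$
If both gradients are replaced by $p$, the right side becomes
$$\kappa h^{d-1}\|\zeta\|^2d_H(\omega,\omega')\ge\kappa h^{-1}\|\zeta\|^2|U|/8.$$
The replacement changes it by at most
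$$2\kappa h^{-1}\|\partial_1\zeta\|\,|U|^{1/2}\big(c_1|U|^{1/2}+C\kappa\big).$$
For small $c_1$ and large $K$, this is at most half of the preceding lower bound. Since $\|\Delta\eta\|\le Ch^{-2}$, we conclude that
$$\|G_\omega-G_{\omega'}\|\ge\|v_\omega-v_{\omega'}\|\ge ch/K.$$
Taking $h$ to be a large enough multiple of $\varepsilon\lambda$ in Lemma 7 proves (b).

*Part (c).* Use equation (7) with the bumps $\varphi_i$ defined above. For a small constant $\kappa$, it satisfies Assumption 1. By Lemma 8, for $\|f\|\le1$,
$$\sum_i\|(G_{\omega^i}-G_\omega)f\|^2=\kappa^2h^2\sum_i\|\Gamma(\varphi_if)\|^2\le CKh^{2+\min\{d,4\}}.$$
Moreover, $G_\omega^*1=w_\omega u_0$ and $u_0\ge c$ on $U$. Hence $\|G_\omega-G_{\omega'}\|\ge ch$. Taking $h$ to be a large enough multiple of $\varepsilon$ in Lemma 7 proves (c). ∎

## References

[1] N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart, and A. Anandkumar, "Neural operator: Learning maps between function spaces with applications to PDEs," *J. Mach. Learn. Res.*, 2023.

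[2] N. Boullé, D. Halikias, and A. Townsend, "Elliptic PDE learning is provably data-efficient," *Proc. Natl. Acad. Sci.*, 2023.

[3] F. Schäfer and H. Owhadi, "Sparse recovery of elliptic solvers from matrix-vector products," *SIAM J. Sci. Comput.*, 2024.

[4] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, "Operator learning without the adjoint," *J. Mach. Learn. Res.*, 2024.

[5] D. Halikias, M. E. Hochstenbach, and A. Townsend, "Transpose-free linear algebra," arXiv:2606.01335, 2026.

[6] E. Gallmeier and S. E. Otto, "Efficient approximation of structured linear operators using randomized one-sided queries," arXiv:2610.07513, 2026.

[7] M. V. de Hoop, N. B. Kovachki, N. H. Nelsen, and A. M. Stuart, "Convergence rates for learning linear operators from noisy data," *SIAM/ASA J. Uncertain. Quantif.*, 2023.

[8] J. Jin, Y. Lu, J. Blanchet, and L. Ying, "Minimax optimal kernel operator learning via multilevel training," *ICLR*, 2023.

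[9] J. Chen and D. Sanz-Alonso, "Convergence rates for learning pseudo-differential operators," arXiv:2601.04473, 2026.

[10] R. Nickl, S. van de Geer, and S. Wang, "Convergence rates for penalized least squares estimators in PDE constrained regression problems," *SIAM/ASA J. Uncertain. Quantif.*, 2020.

[11] A. Målqvist and D. Peterseim, "Localization of elliptic multiscale problems," *Math. Comp.*, 2014.

[12] H. Owhadi, "Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games," *SIAM Rev.*, 2017.

[13] A. Caiazzo, R. Maier, and D. Peterseim, "Reconstruction of quasi-local numerical effective models from low-resolution measurements," *J. Sci. Comput.*, 2020.

[14] J. Chiu and L. Demanet, "Matrix probing and its conditioning," *SIAM J. Numer. Anal.*, 2012.

[15] T. Westenbroek, E. Mazumdar, D. Fridovich-Keil, V. Prabhu, C. J. Tomlin, and S. S. Sastry, "Adaptive control for linearizable systems using on-policy reinforcement learning," arXiv:2004.02766, 2020.

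[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, 2013.

[18] R. V. Kohn and M. Vogelius, "Identification of an unknown conductivity by means of measurements at the boundary," *SIAM–AMS Proc.*, vol. 14, 1984.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
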